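# Learning with Bandit Feedback and Switching Costs: The Optimal Small-Loss Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adversarial $K$-armed bandit in which each change of arm has unit cost. Its worst-case regret over $T$ steps is $T^{2/3}$ up to logarithmic factors. We ask whether $T$ can be replaced by the total loss $L$ of the best arm, as it can with full feedback or free switches. The obstacle is that episodes must adapt to observed losses, so their lengths depend on the sampled arm. We propose Exp3 with Budgeted Episodes (EBE), which ends each episode when an exponentially distributed loss budget runs out and scores arms by look-ahead terms that telescope. For every small $\delta>0$, and without knowing $L$, it has expected regret $K^{O(1)}(\log T)^{O(1/\delta)}(1+L)^{2/3+\delta}$. The exponent $2/3$ cannot be improved. The same exponent holds for policy regret against adversaries with bounded memory.

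## 1 Introduction

A learner repeatedly chooses one of $K$ arms, sees only the loss of that arm, and pays whenever it changes arms. When switches are free, Exp3 has regret $O(\sqrt{KT\log K})$ [1]. When they are not, the standard remedy is to run Exp3 on episodes of a fixed length, which gives regret of order $T^{2/3}$ [2]. Dekel, Ding, Koren and Peres [3] proved that this exponent is optimal, and Gan [4] recently determined the logarithmic factors.

These bounds say little when the best arm has loss $L\ll T$. A *small-loss* bound replaces $T$ by $L$. Regret of order $\sqrt L$ is known for bandit feedback with free switches [5, 6], and for full feedback with switching costs [7]. The closest result to ours is by Coşa and Eliáš [9], who obtain $O(L^{2/3})$ for combining heuristics in metrical task systems. Their learner sees the whole cost function and may query a heuristic without following it. They point out that fixed episodes cannot give regret sublinear in $L$, and for bandits with memory their method gives $O(T^{2/3})$. We know of no published bound sublinear in $L$ for bandits with switching costs.

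The difficulty is the episode length. Long episodes are costly during a burst of losses, and short ones waste switches between bursts. If an episode ends in response to its losses, however, its length depends on the sampled arm and the usual estimates become biased. Osband and Van Roy [10] identified this bias in posterior sampling for Markov decision processes. Ouyang, Gagrani, Nayyar and Jain [11] overcame it in their TSDE algorithm. They bound each episode by a deadline computed from the past, account for the deadline in place of the true length, and show that the overshoots telescope.

We address a similar bias under adversarial losses. The linear schedule of [11] is not enough here, because their data-dependent stopping rule fires only logarithmically often and ours ends almost every episode. We therefore derive a hierarchy of deadlines from the times of past losses. Overshoots telescope within each level, and the error left by one level is estimated at the next. We also show that exponential loss budgets give the remaining length bias a favorable sign. Together, these yield regret $L^{2/3+\delta}$ for every $\delta>0$, up to factors polynomial in $K$ and $\log T$. This matches the exponent of the lower bound in [3].

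## 2 Problem Formulation

### 2.1 Preliminaries

There are $K\ge2$ arms and $T\ge4$ steps. Losses $\ell_t(a)\in[0,1]$ are fixed in advance, and the learner plays $a_t$ at step $t$. If $a_t=a_{t-1}$, it pays and observes $\ell_t(a_t)$. If $t=1$ or $a_t\ne a_{t-1}$, it pays an arbitrary amount of at most $2$ and observes nothing. An upper bound in this model also holds for unit switching costs. Define
$$L=\min_a\sum_{t=1}^T\ell_t(a),\qquad \mathrm{Reg}=\mathbb E[\text{total payment}]-L .$$

By appending zero losses we may take $T$ to be a power of two. Put $m=\log_2(4T)$. The learner replaces each observed loss by an independent Bernoulli variable with that mean, which preserves its expected payment and the expected loss of each arm. We may therefore analyze a fixed binary loss sequence. A *hit* of arm $a$ is a step with $\ell_t(a)=1$, and $N_a(s,t]$ is the number of its hits in $(s,t]$.

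Our learner declares certain steps *blind*. It ignores their observations and changes arms only in such steps. The *charge* $q_t$ is $2$ in a blind step and the observed loss otherwise, so it bounds the payment. A step is *charged* if $q_t>0$. We write $q(s,t]$ for the total charge in $(s,t]$, and use the same notation for other additive quantities.

### 2.2 Sweeps, Laps and Hops

At all times the learner has a *home arm* $b$.

**Sweeps.** A sweep from time $s$ visits the arms $1,\dots,K$ in order. On each arm it spends one blind step and then waits for a hit. It finishes with one blind step on $b$. Its charge is at most $3K+2\le4K$. Let $\sigma(s)$ be its last step, with $\sigma(s)=\infty$ if it does not finish by $T$. The function $\sigma$ is nondecreasing and does not depend on $b$.

**Laps.** Let $z_0=0$ and $z_{i+1}=\sigma(z_i)$. Time $t$ lies in lap $r(t)=\max\{i:z_i\le t\}$. By monotonicity,
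$$\sigma(s)\ge z_{r(s)+1}.\tag{1}$$
The learner does not observe the laps.

**Good intervals.** A dyadic interval $J=(i2^k,(i+1)2^k]$ *starts* at $\mathrm{st}(J)=i2^k$. It is *good* if it contains a hit of $b$ and the sweep from its first such hit ends inside $J$. We write $\sigma(J)$ for the end of that sweep. Good intervals are ordered by their starts, with larger intervals first in case of ties.

**Hops.** A hop of rate $h$ from time $s$ labels each dyadic subinterval of $(s,T]$ independently with probability $h$, and plays $b$. When it sees the first hit of $b$ in a labelled interval, it takes the largest such interval $J$ and begins a sweep.

- If the sweep ends inside $J$, the hop ends at $\sigma(J)$ and *returns* $J$.
- Otherwise the sweep is abandoned, the last step of $J$ is spent blind on $b$, and the hop continues. If the hit was itself the last step of $J$, nothing is done.

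A hop that reaches $T$ without success returns nothing. The hits of $b$ that it sees outside sweeps are *counted*.

**Lemma 1.**

(a) Each interval $(z_i,z_{i+1}]$ with $z_{i+1}\le T$ contains a charged step.

(b) At most $m$ good intervals start in any lap. If $J$ is good, then $r(\sigma(J))\le r(\mathrm{st}(J))+3$, and at most $3m$ good intervals follow $J$ and start before $\sigma(J)$.

(c) The interval $(s,t]$ contains at least $(r(t)-r(s))/2-2m$ good intervals.

(d) A hop returns the first labelled good interval, if there is one.

The proof is in Appendix A. An arm can have a long run of hits while the learner, playing another arm, sees nothing. By (a) and (b), few good intervals start during such a run. For this reason we measure progress in good intervals.

## 3 Exp3 with Budgeted Episodes

The algorithm takes an integer depth $d\ge1$ and runs in epochs. Epoch $k$ uses $B=2^k$ and
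$$\tau=B^d,\qquad h_j=B^{-j},\qquad G_j=40m^2B^j,\qquad G=G_d,$$
$$A=32Km^3,\qquad P=10mA,\qquad W=3PG,\qquad C=4dBm^dW/\tau,$$
$$\Lambda=400KCW,\qquad \theta=\tau/\Lambda,\qquad \lambda=1/(10\Lambda),\qquad M=4C/(\theta\lambda).$$
We write $\tilde O(x)$ for a quantity of size at most $(KB)^cm^{cd}x$, where $c$ is an absolute constant. Thus $A,P,C,1/\theta$ are $\tilde O(1)$, and $G,W,\Lambda,1/\lambda,M$ are $\tilde O(\tau)$.

Each epoch restarts the clock at zero and pads the remaining losses with zeros to length $T$. It uses two routines, one to limit charges and one to measure losses.

**The guard** spends one blind step on $b$ and sets $g=A$. It then repeats the following *leg*.

1. Play $b$ until $A$ hits have been seen.
2. At each further hit, begin a sweep with probability $1/g$.
3. Call the sweep *slow* if it lasts longer than the time from the $A$th previous hit to the hit that began it. After a slow sweep set $g\leftarrow A$. Otherwise set $g\leftarrow\min(2g,A\tau)$.

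**The probe** uses deadlines computed from the past. Let $y_1<y_2<\cdots$ be the charged steps of the epoch, with $y_n=0$ for $n\le0$. Fix an index $n$ and an offset $o\in\{1,\dots,\tau\}$. The level-$j$ *anchor* of $(n,o)$ is $y_{n'}$, where $n'\le n$ is the largest integer congruent to $o$ modulo $B^{j-1}$. The level-$j$ *blocks* are the maximal dyadic subintervals of $(y_{n'},T]$. There are at most $m-2$ of them.

A probe that follows step $y_n$ proceeds as follows.

1. Spend one blind step on $b$. Draw uniformly a level $j\in\{1,\dots,d\}$, then an offset $o\equiv n\pmod{B^{j-1}}$, and a sign. Use the blocks of $(n,o)$ if the sign is $+$, and those of $(n-1,o)$ if it is $-$.
2. For $l=j,\dots,d$, draw $k$ uniformly from $\{1,\dots,m\}$ and make $k$ successive hops of rate $h_l$, returning $J_1,\dots,J_k$.
   - Stop with output $0$ if a hop returns nothing or if two of $J_1,\dots,J_{k-1}$ share a level-$l$ block.
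   - If $l>j$, also stop with output $0$ unless $k\ge2$ and $J_1$ shares a level-$l$ block with the last interval returned at level $l-1$.
3. Make one more hop of rate $h_d$, and let $Z$ be the number of hits it counts. Output $2dBm^{d-j+1}\min(Z,2W)/\tau$, multiplied by the sign.

If its charge reaches $\Lambda$, the probe is *aborted* with output $C$. Every output lies in $[-C,C]$.

> **Algorithm 1: One epoch of EBE**
>
> Let $p_1$ be uniform. For episodes $i=1,\dots,\tau^2$, while steps remain:
>
> 1. Draw a home arm $b_i\sim p_i$ and an exponential budget with mean $1/\lambda$.
> 2. If $i>1$, run a probe with probability $\theta$. Then run the guard.
> 3. End the episode as soon as its charge exceeds the budget, or at time $T$.
> 4. Suppose a probe gave output $X$, with a charge $q$ within the budget. Set $\hat X_i=e^{\lambda q}X/(\theta(1-e^{-\lambda q_y}))$, where $y$ is the last step of episode $i-1$. In all other cases set $\hat X_i=0$.
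> 5. Set $\hat\ell_i(a)=\dfrac{\mathbf 1\{a=b_i\}}{p_i(a)}\cdot\dfrac{\hat X_i+M}{2M}$ and $p_{i+1}(a)\propto p_i(a)e^{-\hat\ell_i(a)/\tau}$.

Since $e^{\lambda(\Lambda+1)}\le2$ and $1-e^{-\lambda}\ge\lambda/2$, we have $|\hat X_i|\le M$.

**Remark 1.** Several ingredients have precedents. Leaving an arm at a rate proportional to its loss appears, under full feedback, in the shrinking dartboard algorithm [8]. Loss-triggered detours appear in [4], and cycling through alternatives is classical in competitive analysis [12]. The correction across levels is in the spirit of multilevel Monte Carlo [13].

### 3.1 Main Result

**Theorem 1.** There is an absolute constant $c_0$ with the following property. For every $\delta\in(0,1/12]$, EBE with a suitable depth $d=O(1/\delta)$ satisfies, on every loss sequence,
$$\mathrm{Reg}\le K^{c_0}(\log_2T)^{c_0/\delta}(1+L)^{2/3+\delta}.$$

Section 4 contains the proof.

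**Remark 2.** By [3, Theorem 2], for every $n\ge\max(K,6)$ and every learner, some loss sequence of length $n$ forces regret at least $K^{1/3}n^{2/3}/(100\log_2n)$ under unit switching costs. Appending zeros gives an instance with $L\le n$ for any $T\ge n$. Hence, for fixed $K$ and $\log T=n^{o(1)}$, the minimax regret over sequences with $L\le n$ is $n^{2/3+o(1)}$.

### 3.2 Adversaries with Memory

An adversary with memory $H\ge1$ fixes loss functions $g_t(a_{t-H},\dots,a_t)\in[0,1]$ in advance. Policy regret [2] compares the learner's expected loss with $L=\min_a\sum_tg_t(a,\dots,a)$.

**Theorem 2.** With bandit feedback and known $H$, there is a learner whose policy regret is at most
$$HK^{c_0}(\log_2T)^{c_0/\delta}(1+L/H)^{2/3+\delta}.$$

*Proof.* Play one arm in each batch of $H$ steps, and divide batch losses by $H$. A batch that repeats the previous arm costs and reveals the loss of the corresponding constant policy. Any other batch costs at most $1$. This is an instance of the model in Section 2.1, so Theorem 1 applies. ∎

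## 4 Analysis

Fix an epoch. Let $I_1,I_2,\dots$ be the time intervals of its episodes and $t^*$ its last step. We will show that its expected regret is at most $\tilde O(\tau^2)$. This is trivial if $\tau>T$, so assume $\tau\le T$.

Budgets are memoryless, so step $t$ exhausts the current one with probability $1-e^{-\lambda q_t}$. The number $n^*\le\tau^2$ of exhausted budgets therefore satisfies
$$(1-\lambda)\,\mathbb E\,q(0,t^*]\le \mathbb E[n^*]/\lambda\le\mathbb E\,q(0,t^*].\tag2$$
With Lemma 1(a), this gives
$$\mathbb E\,r(t^*)\le\mathbb E\,q(0,t^*]=\tilde O(\tau^3).\tag3$$

Partition the laps into *$j$-cells* according to the value of $\lfloor r/G_j\rfloor$. These partitions are nested, and we call the $d$-cells *groups*.

A hop of rate $h_j$ is *late* if it takes a step more than $10mB^j$ laps after its start. By Lemma 1(c,d), this has probability at most $e^{-4m}$. A probe has at most $m^2$ hops, so it contains a late hop with probability at most $\tau^{-2}$. If no hop of a probe following step $y$ is late, all its hops of rate $h_j$ end by lap $r(y)+G_j$. This follows by induction from $10m(m+1)B^j+6\le G_j-G_{j-1}$.

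### 4.1 Charge of an Episode

A group is *crowded* for arm $b$ if it contains more than $W$ hits of $b$. Define a measure $u_b$ on steps as follows.

- In an uncrowded group, $u_b$ puts unit mass on each hit of $b$.
- In a crowded group, it puts mass $P$ on each $z_i$ and a further $PG$ on the first step.

Let $w_b$ be $u_b$ plus a mass $PG$ on the last step of each crowded group. Every group $\gamma$ then satisfies
$$w_b(\gamma)\le\min(N_b(\gamma),W).\tag4$$

**Lemma 2.** Consider an episode with home arm $b$ and first step $s+1$. Let $\chi_b=1$ if the group of $s+1$ or the next group is crowded for $b$, and let $\chi_b=0$ otherwise. If the episode is run without its budget, then for every $t\ge s$,
$$\mathbb E\,q(s,t]\le(1+1/\tau)\,u_b(s,t]+D_b,\qquad D_b=\tilde O(1)+2\tau\chi_b .$$
With its budget, the episode reaches the last step of these two groups with probability at least $1/2$.

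The proof is in Appendix B. The next lemma controls the dependence between an episode's length and its home arm.

**Lemma 3.** Conditionally on the history before episode $i$,
$$\frac1\lambda\,\mathbb P(\text{episode } i\text{ exhausts its budget})\le(1+1/\tau)\,\mathbb E\langle p_i,w(I_i)\rangle+\tilde O(1).$$

*Proof.* Let $x,y$ be continuous, piecewise linear, nondecreasing functions that start at zero. Put $\mu=(x+y)/2$ and $\Delta=(y-x)/2$. Then
$$\int(e^{-x}-e^{-y})(dy-dx)=4\int e^{-\mu}\,d(\cosh\Delta-1)\ge0,$$
by integration by parts, since $e^{-\mu}$ is nonincreasing. Rearranging gives
$$\int e^{-x}dy+\int e^{-y}dx\ge(1-e^{-x(T)})+(1-e^{-y(T)}).\tag5$$

Let $x_b(t)=\lambda(1+1/\tau)u_b(s,t]$, interpolated linearly, and let $t'$ be the last step of the episode. Given $b_i=b$, Jensen's inequality and Lemma 2 show that the budget survives step $t$ with probability at least $e^{-x_b(t)-\lambda D_b}$. Write $\kappa_b$ for the probability that it is exhausted. Then
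$$\kappa_b\le1-e^{-x_b(T)}+\lambda D_b,\qquad \mathbb E[x_a(t')\mid b_i=b]\ge e^{-\lambda D_b}\int e^{-x_b}dx_a .$$
The right side of (5) is at most $2$, so
$$\mathbb E[x_a(t')\mid b_i=b]+\mathbb E[x_b(t')\mid b_i=a]\ge\kappa_a+\kappa_b-3\lambda(D_a+D_b).$$
Averaging over independent $a,b\sim p_i$ gives
$$\langle p_i,\kappa\rangle/\lambda\le(1+1/\tau)\,\mathbb E\langle p_i,u(I_i)\rangle+6\tau\langle p_i,\chi\rangle+\tilde O(1).$$
Finally, the last claim of Lemma 2 gives $\mathbb E(w_b-u_b)(I_i)\ge PG\chi_b/2\ge6\tau\chi_b$. ∎

### 4.2 Mean of a Probe

For a charged step $y$, let $f_b(y)$ be the expected output of a probe on arm $b$ that follows $y$ and has no budget. Let $f_b^\circ(y)$ be the same expectation without the abort rule. Both are determined by the loss sequence and the charged steps up to $y$. Write $F_b(I)$ and $F_b^\circ(I)$ for their sums over the charged steps in $I$. An abort gives the largest possible output, so
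$$f_b^\circ(y)\le f_b(y)\le f_b^\circ(y)+2C\,\mathbb P(\text{abort}).\tag6$$

Fix $b$. Give each good interval $J$ the weight
$$\omega_{d+1}(J)=\mathbb E[\min(Z,2W)]/\tau,$$
where $Z$ is the number of hits counted by a hop of rate $h_d$ from $\sigma(J)$. These weights do not depend on the learner's history.

**Lemma 4.** On every trajectory and for all $0\le s\le t\le t^*$,
$$\Big|F_b^\circ(s,t]-\sum_{J:\ \mathrm{st}(J)\in(s,t]}\omega_{d+1}(J)\Big|=\tilde O\Big(\tau+\frac{r(t)-r(s)}\tau\Big).$$

*Proof.* **Step 1: the look-ahead terms telescope.** Fix the blocks of some pair $(n,o)$. Let $J_1,J_2,\dots$ be returned by successive hops of rate $h_j$. Let $\nu$ be the first index for which $J_\nu$ and $J_{\nu-1}$ share a level-$j$ block, or the number of returned intervals if there is no such index. Then $\nu\le m$. For $j=d,\dots,1$, define
$$\Phi_j(x)=\frac1{h_j}\,\mathbb E\sum_{k=1}^{\nu}\omega_{j+1}(J_k),$$
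$$\omega_j(J)=\mathbb E\Big[\mathbf 1\{J_1\text{ and }J\text{ share a level-}j\text{ block}\}\sum_{k=2}^{\nu}\omega_{j+1}(J_k)\Big].$$
The hops start at $x$ in the first formula and at $\sigma(J)$ in the second. We have
$$0\le\omega_j\le\bar\omega_j:=2m^{d+1-j}W/\tau=\tilde O(1),$$
so $\Psi=\sum_j\Phi_j$ is $\tilde O(\tau)$.

Given its level $j$, offset and sign, a probe without the abort rule has mean $\pm2dB^{1-j}\Phi_j(y_n+1)$. The function $\Phi_j$ depends only on the anchors of levels at least $j$. These agree for $(n,o)$ and $(n-1,o)$ unless $o\equiv n\pmod{B^{j-1}}$. Hence
$$f_b^\circ(y_n)=\frac1\tau\sum_{o=1}^{\tau}\big[\Psi^{n,o}(y_n+1)-\Psi^{n-1,o}(y_n+1)\big].$$

Fix $o$, and write $\Psi_x=\Psi^{n,o}$ when exactly $n$ steps up to time $x$ are charged. The brackets for $y_n\in(s,t]$ sum to
$$\Psi_t(t+1)-\Psi_s(s+1)+\sum_{x=s+1}^t\big[\Psi_{x-1}(x)-\Psi_{x-1}(x+1)\big].\tag7$$
The first two terms are $\tilde O(\tau)$. It remains to evaluate the last sum.

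**Step 2: the levels telescope.** Fix $x$ and use the blocks of $\Psi_{x-1}$. Write $\Phi_j({\ge}J)$ and $\Phi_j({>}J)$ for the value of $\Phi_j$ when the first hop may return only good intervals from $J$ on, or after $J$, respectively. Let $\delta_j(J)=\Phi_j({\ge}J)-\Phi_j({>}J)$. The summand in (7) equals $\sum_{\mathrm{st}(J)=x}\sum_j\delta_j(J)$.

By Lemma 1(d), conditioning on the label of $J$ gives
$$\delta_j(J)=\mathbb E\Big[\sum_{k=1}^\nu\omega_{j+1}(J_k)\,\Big|\,J_1=J\Big]-h_j\Phi_j({>}J).\tag8$$
After $J_1=J$, the sum continues like a fresh sum from $\sigma(J)$, except that it stops at the next interval if that interval shares a block with $J$. The conditional expectation is therefore $\omega_{j+1}(J)+h_j\Phi_j(\sigma(J))-\omega_j(J)$. Summing over $j$ yields
$$\sum_{j=1}^d\delta_j(J)=\omega_{d+1}(J)-\omega_1(J)-\sum_{j=1}^dh_j\sum_{J'>J,\ \mathrm{st}(J')<\sigma(J)}\delta_j(J').\tag9$$
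Each inner sum has at most $3m$ terms.

**Step 3: the remainder is small on average.** Let $i=r(x)$, and let $\#V$ denote the number of good intervals inside a dyadic interval $V$. Define
$$\beta_j(i)=\min\Big\{1,\ \sum_V\min(1,h_j\,\#V)\Big\},$$
where $V$ ranges over the dyadic intervals that start in the $(j-1)$-cell of lap $i$ or in an adjacent one.

We claim that every good $J'$ with $\mathrm{st}(J')\ge x$ and $r(\mathrm{st}(J'))\le i+G_{j-1}$ satisfies
$$\omega_j(J')\le\bar\omega_j\Big(\prod_{l=j}^d\beta_l(i)+(d+1-j)\tau^{-2}\Big).\tag{10}$$
This holds for $j=d+1$, and we use downward induction.

Fewer than $B^{j-1}$ steps after the level-$j$ anchor and before $x$ are charged. By Lemma 1(a), the anchor lies in lap $i-B^{j-1}-1$ or later. The block $V$ containing $J'$ therefore starts within $G_{j-1}$ laps of $i$. A hop from $\sigma(J')$ returns an interval in $V$ with probability at most $\min(1,h_j\#V)\le\beta_j(i)$. Unless a hop is late, the at most $m$ returned intervals all start by lap $i+G_j$, where the induction hypothesis applies. Late hops contribute at most $\bar\omega_j\tau^{-2}$. This proves (10).

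Put $\alpha_j(i)=\prod_{l>j}\beta_l(i)+d\tau^{-2}$ for $0\le j\le d$. Then $\omega_1(J)\le\bar\omega_1\alpha_0(i)$. For each $J'$ in (9), both terms of (8) are expected sums of at most $m$ values of $\omega_{j+1}$. Unless a hop is late, these are values at intervals starting by lap $i+G_j$. So (10) gives $|\delta_j(J')|\le\bar\omega_1\alpha_j(i)$, and
$$\Big|\sum_j\delta_j(J)-\omega_{d+1}(J)\Big|\le3m\bar\omega_1\sum_{j=0}^dh_j\alpha_j(i).\tag{11}$$

We now sum (11) over a group. The function $\beta_j$ is constant on $(j-1)$-cells. Consider its values on the $B$ such cells inside one $j$-cell. They involve intervals $V$ starting in a range of at most $2G_j$ laps, each at most three times. For a given dyadic length these intervals are disjoint, and all but the last lie inside the range. By Lemma 1(b), the $B$ values thus sum to at most
$$3m(1+2mG_jh_j)\le280m^4 .$$
Summing through the nested cells gives
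$$h_j\sum_{i\in\text{group}}\ \prod_{l>j}\beta_l(i)\le h_jG_j(280m^4)^{d-j}=\tilde O(1).$$
Also $Gd\tau^{-2}=\tilde O(1)$, and at most $m$ good intervals start in each lap. The errors (11) therefore total $\tilde O(1)$ in each group. At most $2+(r(t)-r(s))/G$ groups meet $(s,t]$, and averaging over $o$ completes the proof. ∎

### 4.3 Regret Bound

Fix a comparison arm $b^*$. The expected regret of the epoch is at most
$$\mathbb E\big[q(0,t^*]-N_{b^*}(0,t^*]\big]=R_0+R_1+R_2+R_3,\tag{12}$$
where
$$\begin{aligned}
R_0&=\mathbb E\Big[q(0,t^*]-\sum_i\langle p_i,w(I_i)\rangle\Big], &
R_1&=\mathbb E\sum_i\langle p_i,w(I_i)-F(I_i)\rangle,\\
R_2&=\mathbb E\Big[\sum_i\langle p_i,F(I_i)\rangle-F_{b^*}(0,t^*]\Big], &
R_3&=\mathbb E\big[F_{b^*}(0,t^*]-N_{b^*}(0,t^*]\big].
\end{aligned}$$
We bound the four terms in turn. Since $p_{i+1}(a)\ge p_i(a)(1-\hat\ell_i(a)/\tau)$ and $\langle p_i,\hat\ell_i\rangle\le1$, the distributions move slowly:
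$$\|p_{i+1}-p_i\|_1\le2/\tau.\tag{13}$$

**Lemma 5.** $R_0\le\tilde O(\tau^2)$.

*Proof.* Sum Lemma 3 over the episodes and use (2). Since $\lambda\le1/\tau$, this gives
$$\mathbb E\sum_i\langle p_i,w(I_i)\rangle\ge(1-2/\tau)\,\mathbb E\,q(0,t^*]-\tilde O(\tau^2).$$
Now apply (3). ∎

**Lemma 6.** $R_1\le\tilde O(\tau^2)$.

**Lemma 7.** $R_2\le\tilde O(\tau^2)$.

**Lemma 8.** $R_3\le\tilde O(\tau^2)+(4m/\tau)\,\mathbb E\,N_{b^*}(0,t^*]$.

These three lemmas are proved in Appendices C, D and E.

*Proof of Theorem 1.* If $\mathbb E\,N_{b^*}(0,t^*]\ge\mathbb E\,q(0,t^*]$, then (12) is nonpositive. Otherwise (3) and Lemmas 5–8 bound it by $\tilde O(\tau^2)$. Thus, given the history before it, epoch $k$ contributes at most $K^cm^{cd}2^{k(2d+c)}$ for an absolute constant $c$.

Choose $d=\lceil c/(3\delta)\rceil$, so that $\rho=(2d+c)/(3d)\le2/3+\delta\le3/4$. Let $b^*$ be the best arm for the original losses, $Q$ the total charge, and $k^*$ the last epoch.

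Give each exhausted budget the value $1/\lambda$ of its epoch, and let $Y$ be the total value. By (2), $\mathbb EY\le\mathbb EQ$. An epoch that is followed by another has $\tau^2$ exhausted budgets, each of value at least $\tau$. Hence $1+Y\ge2^{3d(k^*-1)}$.

Sum over epochs and apply Jensen's inequality. The quantity $x=\mathbb EQ-L\ge\mathrm{Reg}$ satisfies
$$x\le2K^cm^{cd}\,\mathbb E\big[2^{k^*(2d+c)}\big]\le D(1+L+x)^\rho,\qquad D=K^{O(1)}m^{O(d)}.$$
If $x\le1+L$, then $x\le2D(1+L)^\rho$. Otherwise $x\le2Dx^{3/4}$, so $x\le(2D)^4$. Both cases give the stated bound. ∎

## 5 Conclusion

The optimal small-loss exponent for bandits with switching costs is $2/3$, and the same holds for policy regret with bounded memory. The proof uses a multilevel loss estimator (Lemma 4), whose telescoping resembles that of the predictable deadlines in [11]. Exponential budgets then keep arm-dependent episode lengths from hurting the learner (Lemma 3).

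The result settles the exponent of $L$ only. We have not determined whether the factor $L^\delta$ can be made polylogarithmic, nor the optimal dependence on $K$ and $T$.

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, 2002.

[2] R. Arora, O. Dekel, and A. Tewari, "Online bandit learning against an adaptive adversary: From regret to policy regret," in *ICML*, 2012.

[3] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," in *STOC*, 2014. arXiv:1310.2997.

[4] C. Gan, "Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret," arXiv:2611.29438, 2026.

[5] C. Allenberg, P. Auer, L. Györfi, and G. Ottucsák, "Hannan consistency in on-line learning in case of unbounded losses under partial monitoring," in *ALT*, 2006.

[6] G. Neu, "First-order regret bounds for combinatorial semi-bandits," in *COLT*, 2015.

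[7] A. Blum and C. Burch, "On-line learning and the metrical task system problem," *Machine Learning*, 2000.

[8] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," in *COLT*, 2010.

[9] M. G. Coşa and M. Eliáš, "Learning-augmented algorithms for MTS with bandit access to multiple predictors," arXiv:2506.05479, 2025.

[10] I. Osband and B. Van Roy, "Posterior sampling for reinforcement learning without episodes," arXiv:1608.02731, 2016.

[11] Y. Ouyang, M. Gagrani, A. Nayyar, and R. Jain, "Learning unknown Markov decision processes: A Thompson sampling approach," in *NIPS*, 2017.

[12] A. Fiat, Y. Rabani, and Y. Ravid, "Competitive $k$-server algorithms," in *FOCS*, 1990.

[13] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, 2008.

[14] S. Bubeck and N. Cesa-Bianchi, "Regret analysis of stochastic and nonstochastic multi-armed bandit problems," *Foundations and Trends in Machine Learning*, 2012.

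## A Proof of Lemma 1

(a) The interval contains a hit of every arm. If it has no blind step, the learner plays one arm throughout and sees that arm's hit.

(b) Let $J$ be good and start in lap $i$. By (1) it contains $z_{i+1}$, and at most $m$ dyadic intervals do so. Its first hit occurs by $z_{i+2}$, so $\sigma(J)\le z_{i+3}$. A later good interval that starts before $\sigma(J)$ therefore starts in lap $i$, $i+1$ or $i+2$.

(c) A dyadic interval containing some $(z_i,z_{i+2}]$ is good. There are at least $(r(t)-r(s))/2-1$ disjoint intervals of the form $(z_i,z_{i+2}]$ in $(s,t]$. Split $(s,t]$ into at most $2m-2$ dyadic pieces, and discard those intervals that cross from one piece to another. For each remaining interval, take the smallest dyadic interval containing it. These are distinct, because each remaining interval contains the two middle steps of its dyadic interval.

(d) The hop can recognize first hits, because a dyadic interval that contains both a later step and part of an abandoned sweep also contains the hit that began that sweep.

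Let $J^*$ be the first labelled good interval, and let $e$ be its first hit. Its proper ancestors are good and precede it, so none is labelled. A labelled interval whose first hit is before $e$ starts before $J^*$. It is therefore not good, and it ends before $J^*$ begins. The hop thus sees $e$, tests $J^*$, and returns it. ∎

## B Proof of Lemma 2

We first bound the charge of the guard.

**Lemma 9.** Let the guard run on arm $b$ during $(s,t]$, from any state. Then
$$\mathbb E\,q(s,t]\le(1+1/\tau)N_b(s,t]+P,\tag{14}$$
$$\mathbb E\,q(s,t]\le P\,(r(t)-r(s)+1)+A\tau.\tag{15}$$
The term $A\tau$ can be dropped if the guard starts at time $s$.

*Proof.* Let $e_1<e_2<\cdots$ be the hits of $b$. Call $e_i$ *slow* if $\sigma(e_i)-e_i>e_i-e_{i-A}$, and *fast* otherwise.

*Proof of (14).* Put $S=8Km$. Call $e_i$ *long* if the sweep from it covers at least $S$ further hits of $b$. Call it *deceptive* if it is slow and not long.

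Among any $A$ consecutive hits, list every $S$th deceptive one as $x_0<x_1<\cdots$. Then $x_{k+1}>\sigma(x_k)>2x_k-x_0$, so the distances $x_k-x_0$ at least double. Hence at most $Sm$ of these $A$ hits are deceptive. A leg therefore begins its sweep at a deceptive hit with probability at most
$$\frac{Sm}g\sum_{k\ge0}(1-1/g)^{kA}\le Sm\Big(\frac1g+\frac1A\Big)\le\frac1{2m}.$$

Let $n$ be the number of sweeps begun in $(s,t]$. Among them, let $n_1$ begin at long hits, $n_2$ at deceptive hits, and $n_3$ while $g=A\tau$. Fewer than $m$ doublings bring $g$ to $A\tau$, so
$$n\le n_3+m(1+n_1+n_2).$$
Write $N=N_b(s,t]$. We have $\mathbb En_2\le1+\mathbb En/(2m)$ and $\mathbb En_3\le N/(A\tau)$. Thus
$$\mathbb En\le2N/(A\tau)+2m(2+\mathbb En_1).$$
The charge is at most $2+N-S(n_1-1)+4K(n+1)$. The terms in $\mathbb En_1$ cancel, and (14) follows.

*Proof of (15).* By (1), a fast hit $e_i$ in lap $k$ satisfies $z_{k+1}-e_{i-A}\ge2(z_{k+1}-e_i)$. Taking every $A$th fast hit shows that a lap contains at most $Am$ of them. Put $n'=r(t)-r(s)+1$. There are at most $Amn'$ fast hits in $(s,t]$, and by (1) at most $n'$ sweeps begin there.

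Account for each change of $g$ when its sweep begins. A hit at which a sweep may begin changes $g$ in expectation by $A/g-1$ if it is slow, and by at most $1$ if it is fast. The terms $A/g$ have expected sum at most $An'$. Since $g$ stays positive, the expected number of such slow hits is at most $g_0+Amn'+An'$, where $g_0$ is the initial value of $g$.

At most $n'+1$ legs meet $(s,t]$, and each has a further charge of at most $A+4K$. The expected charge is therefore at most
$$2+g_0+(2Am+A)n'+(n'+1)(A+4K)\le g_0-A+Pn'.$$
This proves (15) and the last claim. ∎

*Proof of Lemma 2.* Write $\bar u=(1+1/\tau)u_b$. Suppose that the guard starts at time $s'$, or that it is already running and $s'$ lies in an uncrowded group. Apply (15) to each crowded group and (14) to each maximal uncrowded stretch. The mass $PG$ on the first step of a crowded group pays the additive terms for that group and the following stretch. Hence
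$$\mathbb E\,q(s',t]\le\bar u(s',t]+2P.\tag{16}$$

Let $\Gamma$ be the largest value of $u_b(s,t']-P(r(t')-r(s))$, over $t'=s$ and all $t'\in(s,t]$ in uncrowded groups. For an episode without a probe, use (15) up to the maximizing $t'$ and (16) afterwards. This gives
$$\mathbb E\,q(s,t]\le\bar u(s,t]-\Gamma+3P.\tag{17}$$

Now consider an episode with a probe. If $\chi_b=1$, its expected charge is at most $\Lambda+1+\bar u(s,t]+2P$. Since $\theta(\Lambda+1)\le2\tau$, the first claim follows in this case.

Let $\chi_b=0$. Probes with a late hop contribute at most $(\Lambda+1)\tau^{-2}=\tilde O(1)$. Any other probe stays in uncrowded groups. Its counted hits are paid for by $u_b$, and (16) applies to the guard that follows.

It remains to pay for the sweeps of the probe. Its hops of rate $h_j$ stay within $G_j$ laps of $s$, where there are at most $\Gamma+PG_j$ hits up to time $t$. Each such hit begins a sweep in one of these hops with probability at most $mh_j$. The expected charge of the sweeps is at most
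$$4Km\sum_{j=1}^dh_j(\Gamma+PG_j)\le4Km\Gamma+\tilde O(1).$$
Since $4Km\theta\le1-\theta$, the term in $\Gamma$ is cancelled on averaging with (17). This proves the first claim.

By (15), the expected charge in the two groups is at most $2\tau+2W$. The budget is exhausted there with probability at most $\lambda(2\tau+2W)\le1/2$. ∎

## C Proof of Lemma 6

We first relate the weights $\omega_{d+1}$ to hits. Fix $b$, a hit $e$ of $b$, and $h=1/\tau$. For a good interval $J$, let $\pi(J,e)$ be the probability that a hop of rate $h$ from $\sigma(J)$ counts $e$.

List the good intervals inside $(0,e-1]$ in reverse order as $J^1,J^2,\dots$. By Lemma 1(b), between $k-1-3m$ and $k-1$ of them lie inside $(\sigma(J^k),e-1]$. The hop from $\sigma(J^k)$ misses $e$ if one of those is labelled. It counts $e$ if none of those is labelled and no labelled interval contains $e$. Thus
$$(1-mh)(1-h)^{k-1}\le\pi(J^k,e)\le(1-h)^{\max(0,\,k-1-3m)}.$$
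Any other good $J$ with $\pi(J,e)>0$ contains $e$, and there are at most $m$ of these. Therefore
$$h\sum_J\pi(J,e)\le1+4m/\tau.\tag{18}$$

If $r(e)\ge G$, Lemma 1(c) shows that at least $m\tau$ of the $J^k$ start after lap $r(e)-G$. Since $(1-h)^{m\tau}\le h$, we also have
$$h\sum_{k:\ r(\mathrm{st}(J^k))>r(e)-G}\pi(J^k,e)\ge1-2m/\tau.\tag{19}$$

Call the first $W$ hits of each group *kept*. Any $G$ consecutive laps contain at most $2W$ kept hits. So $\omega_{d+1}(J)\ge h\sum_e\pi(J,e)$, where $e$ ranges over the kept hits with $r(e)<r(\mathrm{st}(J))+G$.

Sum this over $\mathrm{st}(J)\in(s,t]$. Inequality (19) applies to the kept hits of all but three of the groups meeting $(s,t]$. By (4), (6) and Lemma 4,
$$w_b(s,t]-F_b(s,t]\le\tilde O\big(\tau+(r(t)-r(s))/\tau\big).\tag{20}$$

Now write $p_i(b)=\int_0^1\mathbf 1\{p_i(b)>v\}\,dv$. For each $v$, apply (20) to the maximal runs of episodes with $p_i(b)>v$. The number of such runs, integrated over $v$, is at most $1+\sum_i|p_{i+1}(b)-p_i(b)|$. By (13), this is at most $1+2\tau$. Summing over $b$ gives
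$$R_1\le\tilde O\big(\tau^2+\mathbb E\,r(t^*)/\tau\big),$$
and (3) completes the proof. ∎

## D Proof of Lemma 7

If episode $i$ exhausts its budget at step $y$, set $\zeta_i(b)=f_b(y)/(1-e^{-\lambda q_y})$. Otherwise set $\zeta_i=0$. Also let $\zeta_0=0$. Then $|\zeta_i(b)|\le M$.

Each charged step $y$ exhausts the budget with probability $1-e^{-\lambda q_y}$, and $f_b(y)$ is determined before this is decided. Hence $\zeta_i(b)$ and $F_b(I_i)$ have the same mean given the history before episode $i$. It follows that
$$R_2=\mathbb E\sum_i\big[\langle p_i,\zeta_i\rangle-\zeta_i(b^*)\big].$$
Shift the index by one. By (13), this changes the sum by at most $2M+\tau^2\cdot2M/\tau$, so
$$R_2\le\mathbb E\sum_i\big[\langle p_i,\zeta_{i-1}\rangle-\zeta_{i-1}(b^*)\big]+\tilde O(\tau^2).\tag{21}$$

A probe with charge $q$ stays within its budget with probability $e^{-\lambda q}$. Given the earlier history and $b_i=b$, the score $\hat X_i$ therefore has mean $\zeta_{i-1}(b)$. Given the earlier history alone, $\hat\ell_i(b)$ has mean $(\zeta_{i-1}(b)+M)/(2M)$.

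For any nonnegative loss vectors, exponential weights with rate $1/\tau$ satisfies [14, proof of Theorem 3.1]
$$\sum_i\big[\langle p_i,\hat\ell_i\rangle-\hat\ell_i(b^*)\big]\le\tau\ln K+\frac1{2\tau}\sum_i\sum_ap_i(a)\hat\ell_i(a)^2 .$$
Each inner sum has conditional mean at most $K$, and there are at most $\tau^2$ episodes. The expectation in (21) is thus at most $2M(\tau\ln K+K\tau/2)=\tilde O(\tau^2)$. ∎

## E Proof of Lemma 8

Write $b=b^*$. Call a group *overfull* if it contains more than $\Lambda/(10K)=40CW$ hits of $b$. Let $\mathcal G$ be the set of groups that are overfull or immediately precede an overfull group. Let $v$ be the number of overfull groups before the group of $t^*$. We show that the hits in overfull groups pay for aborted probes.

**Weights.** Consider a good interval that starts outside $\mathcal G$ and at least two groups before the group of $t^*$. Unless it is late, the hop defining its weight counts only hits that precede $t^*$ and lie outside overfull groups.

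The other good intervals starting by $t^*$ start in at most $2v+2$ groups. Each group carries weight at most $mG\cdot2W/\tau\le2CW$. Lemma 4, (18) and (3) now give
$$\mathbb E\,F_b^\circ(0,t^*]\le(1+4m/\tau)\,\mathbb E\,N_b(0,t^*]-36CW\,\mathbb Ev+\tilde O(\tau^2).\tag{22}$$

**Aborts.** Suppose $y$ lies outside $\mathcal G$ and a probe on $b$ following $y$ has no late hop. It counts at most $\Lambda/(5K)$ hits, so its charge is at most $2+(4K+1)\Lambda/(5K)<\Lambda$. Such a probe is not aborted. Let $U$ be the number of charged steps of the epoch that lie in $\mathcal G$. By (6) and (3),
$$\mathbb E\,F_b(0,t^*]\le\mathbb E\,F_b^\circ(0,t^*]+2C\,\mathbb EU+\tilde O(\tau).\tag{23}$$

To bound $U$, let $\mathcal G'$ consist of the groups in $\mathcal G$ and their immediate predecessors. The epoch enters at most $3(v+3)$ groups of $\mathcal G'$. By Lemma 2, an episode that starts in a group reaches its last step with probability at least $1/2$. Given that a group is entered, the expected number of episodes meeting it is therefore at most $3$.

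For each such episode, the guard has expected charge at most $W$ in that group, by (15). A probe that meets $\mathcal G$ either starts in $\mathcal G'$ or has a late hop. The expected probe charge of an episode is at most $2\tau$, of which probes with a late hop contribute at most $2/\tau$. Altogether,
$$\mathbb EU\le9(W+2\tau)\,\mathbb E[v+3]+2\tau\le18W\,\mathbb Ev+\tilde O(\tau).$$
Substitute this into (23) and apply (22). The terms in $\mathbb Ev$ cancel, which proves the lemma. ∎
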